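\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\Lbb}{\mathbb{L}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Pf}{\mathfrak{P}}
\newcommand{\Rf}{\mathfrak{R}}
\newcommand{\Gf}{\mathfrak{G}}
\newcommand{\cvar}{\mathrm{CV@R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\one}{\mathds{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
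\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{hypR}{Assumption (R)}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A Transport Characterization of Law-Invariant Coherent Risk Measures on Rich Sublinear Expectation Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under model uncertainty, the law of a loss is a convex set of probability measures. We characterize the real-valued coherent risk measures that depend only on this set. The sublinear expectation space is assumed to be rich, meaning that every compact convex set of laws on a bounded interval is the law of some loss. This covers Peng's $G$-expectation with volatility bounds $0<\underline\sigma<\overline\sigma$. The risk measures in question are exactly the suprema of mixtures of worst-case spectral risk measures, each of which is the value of a transport problem with one marginal in a convex set. Neither continuity nor aversion to uncertainty is assumed. In contrast with Kusuoka's theorem, these building blocks cannot be reduced to conditional values at risk: on bounded losses, the closure of any generating family must contain all of them. On $\Lbb^p$ with $p<\infty$, we also determine which of these risk measures have a minimization formula of Rockafellar--Uryasev type. The characterization fails for every finite family of at least two mutually singular nonatomic models.
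\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

This article deals with risk measures when the probabilistic model is uncertain. We are given a convex set $\Pf$ of probability measures, not necessarily dominated, and the sublinear expectation $\hE[X]\triangleq\sup_{P\in\Pf}\E_P[X]$. The law of a loss $X$ is then the convex set
\[
M_X\triangleq\overline{\{P_X : P\in\Pf\}},
\]
where $P_X$ is the distribution of $X$ under $P$. The equality $M_X=M_{X'}$ says that $X$ and $X'$ are identically distributed in the sense of Peng \cite{Peng}. To a \emph{target} $r$, that is, a probability measure on $\R_+$ with mean one, we associate
\begin{equation}\label{eq:intro}
\rho_r(X)\triangleq\sup_{\pi\in\Pi(M_X,r)}\int_{\R^2}xy\dd\pi(x,y),
\end{equation}
where $\Pi(M_X,r)$ consists of the plans with first marginal in $M_X$ and second marginal $r$. This is the generalized transport problem of Bonalli, Bonnet-Weill and Pfeiffer \cite{BBP}, with the roles of the marginals exchanged. Its value is the worst case over $\Pf$ of a spectral risk measure.

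Our aim is to describe all coherent risk measures that depend on $X$ only through $M_X$. Borrowing the acronym of \cite{BBP}, we call them \emph{licorms}. For a single nonatomic model, two descriptions are available. Licorms are the suprema of mixtures of conditional values at risk \cite{Kusuoka}, and they are the suprema of the transport values \eqref{eq:intro} \cite[Theorem 4.3]{BBP}. In that setting the second description is a reformulation of the first. Under uncertainty the two separate.

\begin{remark}[Worst-case conditional values at risk lose information]\label{rem:intro}
Let $M_X$ be the segment formed by the laws $m_t=(1-t)\delta_1+\frac t2(\delta_{-2}+\delta_2)$ with $t\in[0,1]$, and let $M_{X'}=\{\frac12(\delta_0+\delta_2)\}$. For every $\beta\in[0,1)$,
\[
\sup_{m\in M_X}\cvar_\beta(m)=\min\Big\{2,\frac1{1-\beta}\Big\}=\sup_{m\in M_{X'}}\cvar_\beta(m),
\]
the first supremum being attained at $t=\min\{1,2\beta\}$. Now take $r=\frac12(\delta_{1/2}+\delta_{3/2})$, so that $\rho_r$ is the worst case of $\frac12\E+\frac12\cvar_{1/2}$. Since $m_t$ has mean $1-t$ and $\cvar_{1/2}(m_t)=1+t$, we find $\rho_r(X)=1$, whereas $\rho_r(X')=3/2$. Hence $\rho_r$ is not a function of the worst-case conditional values at risk.
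\end{remark}

\paragraph*{Overview of contributions}
We work on spaces that are \emph{rich}, in the sense that every compact convex set of laws on a bounded interval equals $M_X$ for some $X$. This is the counterpart of nonatomicity, which asks that every single law be realized. It holds for $G$-Brownian motion with $0<\underline\sigma<\overline\sigma$, on any time horizon (Proposition \ref{prop:G}).

Our main result, Theorem \ref{thm:main}, states that on a rich space and for every $p\in[1,\infty]$, the real-valued licorms on $\Lbb^p$ are exactly the maps
\begin{equation}\label{eq:rep}
\rho_\Rf(X)\triangleq\sup_{\mu\in\Rf}\int\rho_r(X)\dd\mu(r),
\end{equation}
where $\Rf$ is a suitably bounded set of probability measures on targets. No Fatou property is required, and a version for convex risk measures on bounded losses is given in Proposition \ref{prop:refined}. Nothing is assumed about the attitude towards uncertainty: the fact that $\rho(X)$ increases with the set $M_X$ is a conclusion. Two consequences for bounded losses follow. Every licorm lies between the two functionals obtained by inserting the worst case outside and inside Kusuoka's integral (Corollary \ref{cor:sandwich}). Moreover, the maximal loss is the only coherent risk measure determined by the worst-case distribution function (Corollary \ref{cor:capacity}).

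Our second contribution is that \eqref{eq:rep} cannot be simplified, again for bounded losses on a rich space. A family of licorms generates all the others by mixtures and suprema if and only if its closure contains every $\rho_r$ (Theorem \ref{thm:minimal}). Thus targets play exactly the role that confidence levels play in Kusuoka's theorem. The licorms given by a single mixture are the strongly coherent ones, and their mixing measure is unique (Theorem \ref{thm:strong}).

Our third contribution concerns the minimization formulas which motivate \cite{BBP}. For $p<\infty$ and on a rich space, a coherent risk measure has the form $\inf_f\hE[f(X)]$ if and only if it is the worst case of a classical licorm with a \emph{convex} target set (Theorem \ref{thm:duality}).

Richness cannot simply be dropped. For an at most countable family of mutually singular nonatomic models, the characterization holds if and only if the family is infinite or a singleton (Proposition \ref{prop:singular}).

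\paragraph*{Related works}
To our knowledge, no representation of Kusuoka type was known for Peng's notion of identical distribution. Dual representations without law invariance in nondominated settings can be found in \cite{BionNadal}. The closest result is due to Wang and Ziegel \cite{WangZiegel}. They treat finitely many mutually singular models, let the risk depend on the labelled vector of laws, and obtain suprema of mixtures of conditional values at risk under the individual models. Fadina, Liu and Wang \cite{Fadina} treat the set of models as a variable, and derive the worst-case form from axioms that include aversion to uncertainty. Other weakenings of law invariance are studied in \cite{Shen,BPS}. Particular robust risk measures appear in \cite{ZhuFukushima,MaoWangWu,Gao,PengYangYao}.

Formula \eqref{eq:rep} resembles the representations of preferences over menus of lotteries in \cite{DLR,ErginSarver}, where the building blocks are maxima of expected utilities and convexity refers to mixtures of lotteries. Our proofs use three known ideas: the rearrangement of a subgradient, as in \cite{Kusuoka,WangZiegel,BBP}; averaging over rearrangements, which underlies the automatic Fatou property of \cite{JST}; and the fact that a measure is determined by its lift zonoid \cite{KoshevoyMosler}.

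\paragraph*{Organization of the paper}
Section \ref{sec:prelim} sets up the framework, and Section \ref{sec:transport} studies the functionals \eqref{eq:rep}. The characterization is proved in Section \ref{sec:charac}, and its minimality in Section \ref{sec:minimal}. Section \ref{sec:duality} is devoted to duality formulas and Section \ref{sec:examples} to examples.

\section{Preliminaries and definition of licorms under uncertainty}\label{sec:prelim}

\paragraph{Measures and transport functionals.}
Throughout, $I=[0,1]$ carries the Lebesgue measure $\lambda$, and $p,q\in[1,\infty]$ are conjugate exponents. The set $\Pcal(\mathcal X)$ of Borel probability measures on $\mathcal X$ carries the narrow topology. For $m\in\Pcal(\R)$, we write $F_m^{-1}$ for the quantile function and $\E[m]$ for the mean, and we set
\[
\Mcal_p(m)\triangleq\|F_m^{-1}\|_{L^p(I)},\qquad \bar m(s)\triangleq m((s,\infty)),\qquad b(m)\triangleq\sup\operatorname{supp}(m).
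\]
On $\Pcal_p(\R)=\{\Mcal_p<\infty\}$, the Wasserstein distance is $W_p(m,m')=\|F_m^{-1}-F_{m'}^{-1}\|_{L^p(I)}$. We denote by $\Kcal$ the family of nonempty compact convex sets $M\subset\Pcal(\R)$ whose elements are supported in a common bounded interval, and put $b(M)\triangleq\sup_{m\in M}b(m)$.

It is convenient to compactify the set of targets. Let
\[
\Tcal_1\triangleq\{r\in\Pcal(\R_+):\E[r]=1\},\qquad \Tcal\triangleq\{r\in\Pcal(\R_+):\E[r]\le1\},
\]
so that $\Tcal$ is compact and metrizable. For $r\in\Tcal$ and compactly supported $m$, define
\begin{equation}\label{eq:chi}
\chi_r(m)\triangleq\int_0^1F_m^{-1}(t)F_r^{-1}(t)\dd t+(1-\E[r])\,b(m).
\end{equation}
For $r\in\Tcal_1$ the last term is absent, and $\chi_r(m)$ is the maximum of $\int xy\dd\pi$ over $\pi\in\Pi(m,r)$, see \cite[Proposition 2.3]{BBP}. If moreover $\Mcal_q(r)<\infty$, then $\chi_r$ is defined on $\Pcal_p(\R)$ and
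\begin{equation}\label{eq:holder}
|\chi_r(m)-\chi_r(m')|\le\Mcal_q(r)\,W_p(m,m').
\end{equation}
The target $r_\beta\triangleq\beta\delta_0+(1-\beta)\delta_{1/(1-\beta)}$ gives $\chi_{r_\beta}=\cvar_\beta$, while $\chi_{\delta_0}=b$. If $m$ has compact support in $\R_+$, Fubini's theorem yields
\begin{equation}\label{eq:distortion}
\chi_r(m)=\int_0^\infty H_r(\bar m(s))\dd s,\qquad H_r(u)\triangleq\one_{\{u>0\}}\Big(1-\int_0^{1-u}F_r^{-1}(t)\dd t\Big).
\end{equation}
The function $H_r$ is concave and nondecreasing on $I$, with $H_r(0)=0$ and $H_r(1)=1$. Hence $\chi_r$ is concave and lower semicontinuous on the laws supported in any fixed bounded interval. For a set $M$ of laws, we write $\chi_r(M)\triangleq\sup_{m\in M}\chi_r(m)$.

We call $\mu\in\Pcal(\Tcal)$ \emph{elementary} if $\mu=\sum_jw_j\delta_{r_j}$ is a finite sum in which each $r_j\in\Tcal_1$ has finite support.

\paragraph{Random variables and risk measures.}
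Let $\Pf$ be a nonempty convex set of probability measures on $(\Omega,\mathcal A)$. Convexity is harmless, since $\hE$ only depends on the convex hull of the models. Relations between random variables are understood quasi-surely, that is, almost surely under each $P\in\Pf$.

We fix a vector lattice $\Hcal$ of bounded measurable functions containing the constants, for instance all of them, or the continuous ones. For $p<\infty$, let $\Lbb^p$ be the closure of $\Hcal$ among measurable functions for the norm $\|X\|_p\triangleq\hE[|X|^p]^{1/p}$. It is a Banach lattice, see \cite{DHP}. Let $\Lbb^\infty$ consist of the bounded elements of $\Lbb^1$, with the quasi-sure supremum norm. It is dense in each $\Lbb^p$, and it is stable under continuous functions of finitely many variables by the lattice Stone--Weierstrass theorem.

If $X\in\Lbb^\infty$, then $M_X\in\Kcal$. If $X\in\Lbb^p$ with $p<\infty$, the laws $P_X$ have uniformly integrable $p$-th moments. Then $M_X$ is $W_p$-compact, and $\hE[f(X)]=\max_{m\in M_X}\int f\dd m$ for every $f$ in the space $\Ccal_p^0$ of continuous functions with $p$-growth. By the Hahn--Banach theorem, $M_X=M_{X'}$ if and only if $\hE[\psi(X)]=\hE[\psi(X')]$ for all bounded Lipschitz $\psi$. We then write $X\sim X'$.

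\begin{definition}[Licorms under uncertainty]
A map $\rho\colon\Lbb^p\to\R$ is a \emph{convex risk measure} if it is convex, nondecreasing, and satisfies $\rho(X+c)=\rho(X)+c$ for all $c\in\R$. It is \emph{coherent} if it is also positively homogeneous, and \emph{law-invariant} if $\rho(X)=\rho(X')$ whenever $X\sim X'$. A \emph{licorm} is a law-invariant coherent risk measure.
\end{definition}

A convex risk measure on $\Lbb^\infty$ is $1$-Lipschitz. A coherent one on $\Lbb^p$ is Lipschitz with constant
\begin{equation}\label{eq:L}
L_\rho\triangleq\sup\{\rho(X):\|X\|_p\le1\}<\infty.
\end{equation}
Indeed, if $\|X_n\|_p\le1$ and $\rho(X_n)\ge4^n$ for all $n$, then $\sum_n2^{-n}|X_n|$ would have infinite risk.

\paragraph{Rich spaces.}
The following assumption asks for a variable $V$ about which nothing is known, and for a uniform variable $U$ which is independent of $V$ under every model.

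\begin{hypR}
There exist $I$-valued $V,U\in\Lbb^\infty$ such that, for every continuous $\varphi\colon I^2\to\R$,
\[
\hE[\varphi(V,U)]=\max_{v\in I}\int_0^1\varphi(v,u)\dd u.
\]
\end{hypR}

Under (R), the map $\varphi\mapsto\varphi(V,U)$ is an isometry from a dense subspace of $C(I;L^1(I))$ into $\Lbb^1$. Let $\Ccal$ be the set of curves $\xi=(\xi_v)_{v\in I}$ in $C(I;L^1(I))$ that are bounded in $L^\infty(I)$. By density we obtain a linear, order-preserving map $\xi\mapsto\xi(V,U)$ from $\Ccal$ to $\Lbb^\infty$, which commutes with composition by Lipschitz functions $\psi$. In particular $\hE[\psi(\xi(V,U))]=\max_v\int\psi(\xi_v)\dd\lambda$, which means that
\begin{equation}\label{eq:law}
M_{\xi(V,U)}=\overline{\conv}\{\Law(\xi_v):v\in I\}.
\end{equation}

\begin{proposition}[Meaning of richness]\label{prop:rich}
Assumption \textnormal{(R)} holds if and only if every $M\in\Kcal$ equals $M_X$ for some $X\in\Lbb^\infty$.
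\end{proposition}

\begin{proof}
Any $M\in\Kcal$ is a compact convex subset of a normed space, because $W_1$ derives from a norm. By the Hahn--Mazurkiewicz theorem, there is a continuous surjection $\gamma\colon I\to M$. The curve $\xi_v\triangleq F^{-1}_{\gamma(v)}$ belongs to $\Ccal$, and under (R) we get $M_{\xi(V,U)}=M$ from \eqref{eq:law}.

Conversely, let $\phi\colon I\to I^2$ be a continuous surjection, so that $\phi_\sharp$ maps $\Pcal(I)$ onto $\Pcal(I^2)$. Let $M\in\Kcal$ be the preimage under $\phi_\sharp$ of $\{\nu\otimes\lambda:\nu\in\Pcal(I)\}$. If $M_X=M$, then $(V,U)\triangleq\phi(X)$ satisfies (R).
\end{proof}

\section{Transport-based risk measures}\label{sec:transport}

Richness is not needed in this section. We begin with an estimate showing that, for a convex set of laws, a small mass can be moved to the top of the support at a small cost, uniformly over all targets. It will replace the Fatou property.

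\begin{lemma}[Adding mass at the top]\label{lem:top}
Let $M\in\Kcal$ consist of laws on $\R_+$, and let $b=b(M)$. For every $\eps>0$, there exists $\delta>0$ such that
\[
\int_0^bH_r\big(\min\{1,\bar m(s)+\delta\}\big)\dd s\le\chi_r(M)+\eps\qquad\text{for all $m\in M$ and $r\in\Tcal$}.
\]
\end{lemma}

\begin{proof}
We may assume $b>0$. Fix $0<\eta<\min\{1,b\}$ with $\eta(1+b)\le\eps$. Choose $m_0\in M$ such that $\delta\triangleq\eta\,\bar m_0(b-\eta)>0$. For $m\in M$, the law $m'\triangleq(1-\eta)m+\eta m_0$ lies in $M$, and
\[
\bar m'(s)\ge(1-\eta)\min\{1,\bar m(s)+\delta\}\qquad\text{for }s\le b-\eta.
\]
By concavity, $H_r((1-\eta)u)\ge(1-\eta)H_r(u)\ge H_r(u)-\eta$. In view of \eqref{eq:distortion}, the integral to be bounded is therefore at most $\chi_r(m')+\eta b+\eta$.
\end{proof}

\begin{corollary}[Continuity with respect to the target]\label{cor:cont}
For each $M\in\Kcal$, the map $r\mapsto\chi_r(M)$ is continuous on $\Tcal$.
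\end{corollary}

\begin{proof}
After a translation, $M$ consists of laws on $\R_+$. Let $r_n\to r$. Then $F_{r_n}^{-1}\to F_r^{-1}$ almost everywhere, and $F_{r_n}^{-1}(t)\le1/(1-t)$. Hence $H_{r_n}\to H_r$ uniformly on $[\delta,1]$ for every $\delta>0$. By \eqref{eq:distortion}, $\chi_{r_n}(m)\to\chi_r(m)$ for each $m\in M$, so $\liminf_n\chi_{r_n}(M)\ge\chi_r(M)$. On the other hand, Lemma \ref{lem:top} gives $\chi_{r_n}(M)\le\chi_r(M)+\eps+b(M)\sup_{[\delta,1]}|H_{r_n}-H_r|$.
\end{proof}

We set $\rho_r(X)\triangleq\chi_r(M_X)$, in agreement with \eqref{eq:intro}, and define $\rho_\Rf$ by \eqref{eq:rep}.

\begin{proposition}[Licorms induced by transport problems]\label{prop:direct}
Let $\Rf$ be a nonempty set of elementary measures such that
\begin{equation}\label{eq:bounded}
\sup_{\mu\in\Rf}\int\Mcal_q(r)\dd\mu(r)<\infty.
\end{equation}
Then $\rho_\Rf$ is a licorm on $\Lbb^p$. On $\Lbb^\infty$, the same holds for every nonempty $\Rf\subset\Pcal(\Tcal)$.
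\end{proposition}

\begin{proof}
By \eqref{eq:holder}, or by lower semicontinuity for bounded losses, $\rho_r(X)=\sup_{P\in\Pf}\chi_r(P_X)$. For each $P$, the map $X\mapsto\chi_r(P_X)$ is coherent. This is \cite[Theorem 3.1]{BBP} when $r\in\Tcal_1$, and otherwise the map is a convex combination of such a functional and of the essential supremum. Coherence is preserved by mixtures and by finite-valued suprema. Finiteness follows from $|\rho_r(X)|\le\Mcal_q(r)\|X\|_p$ in the first case, and from $|\rho_r(X)|\le\|X\|_\infty$ in the second. Law invariance holds by construction.
\end{proof}

\section{Optimal transport characterization of licorms}\label{sec:charac}

We now turn to the converse statement.

\begin{theorem}[Characterization of licorms under uncertainty]\label{thm:main}
Suppose that \textnormal{(R)} holds and let $p\in[1,\infty]$. A map $\rho\colon\Lbb^p\to\R$ is a licorm if and only if there is a nonempty set $\Rf$ of elementary measures satisfying \eqref{eq:bounded} such that
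\[
\rho(X)=\sup_{\mu\in\Rf}\int\Big(\sup_{\pi\in\Pi(M_X,r)}\int_{\R^2}xy\dd\pi(x,y)\Big)\dd\mu(r)\qquad\text{for all }X\in\Lbb^p.
\]
\end{theorem}

The theorem will follow from a more precise statement on bounded losses, which does not require homogeneity.

\begin{proposition}[Convex risk measures]\label{prop:refined}
Suppose that \textnormal{(R)} holds, and let $\rho$ be a law-invariant convex risk measure on $\Lbb^\infty$. For $\mu\in\Pcal(\Tcal)$, set $\alpha(\mu)\triangleq\sup_{X\in\Lbb^\infty}\{\int\rho_r(X)\dd\mu(r)-\rho(X)\}$. Then
\begin{equation}\label{eq:convex}
\rho(X)=\max_{\mu\in\Pcal(\Tcal)}\Big\{\int\rho_r(X)\dd\mu(r)-\alpha(\mu)\Big\}\qquad\text{for all }X\in\Lbb^\infty,
\end{equation}
and the supremum over elementary measures has the same value.
\end{proposition}

Until the end of its proof, $\rho$ is as in Proposition \ref{prop:refined}. By Proposition \ref{prop:rich}, there is a unique map $\Psi\colon\Kcal\to\R$ such that $\rho(X)=\Psi(M_X)$. We keep this notation whenever a law-invariant $\rho$ is given. The first lemma shows that diversification across models forces aversion to uncertainty.

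\begin{lemma}[Monotonicity with respect to uncertainty]\label{lem:mono}
If $M,M'\in\Kcal$ and $M\subset M'$, then $\Psi(M)\le\Psi(M')$.
\end{lemma}

\begin{proof}
Let all the laws in $M'$ be supported in $[-C,C]$, and fix $m_0\in M$. By the Hahn--Mazurkiewicz theorem and convexity, there is a continuous surjection $\gamma\colon I\to M$ equal to $m_0$ on $[1/2,1]$, and there is a loop based at $m_0$ whose image is $M'$. Divide $[1/2,1]$ into $n$ equal intervals. Let $\gamma^i$ be the curve that runs through this loop on the $i$-th interval and coincides with $\gamma$ elsewhere. Its image is $M'$.

Set $\xi_v\triangleq F^{-1}_{\gamma(v)}$ and $\xi^i_v\triangleq F^{-1}_{\gamma^i(v)}$. For each $v$, at most one of the $\xi^i_v$ differs from $\xi_v$, so that $\xi\le\frac1n\sum_i\xi^i+2C/n$. By \eqref{eq:law} and the axioms,
\[
\Psi(M)=\rho(\xi(V,U))\le\frac1n\sum_{i=1}^n\rho(\xi^i(V,U))+\frac{2C}n=\Psi(M')+\frac{2C}n.
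\]
It remains to let $n\to\infty$.
\end{proof}

Given $k\ge1$, let $h_0,\dots,h_k$ be the piecewise affine hat functions on $I$ with nodes $j/k$. For $x=(x_0,\dots,x_k)\in L^\infty(I)^{k+1}$, define
\[
\Phi(x)\triangleq\rho(\xi(V,U)),\qquad\text{where }\ \xi_v\triangleq\sum_{j=0}^kh_j(v)\,x_j.
\]
The map $\Phi$ is convex and nondecreasing, and adding a constant $c$ to every $x_j$ increases it by $c$. Given $N\ge1$, we call \emph{cells} the intervals $[(i-1)/N,i/N)$, and denote by $E_N$ the operator that averages a function on each cell.

\begin{lemma}[Interpolation and averaging]\label{lem:avg}
Let $M\in\Kcal$, and let $x_0,\dots,x_k\in L^\infty(I)$ have their laws in $M$. Then $\Phi(x)\le\Psi(M)$. If moreover each $x_j$ is monotone on each cell, then $\Phi(E_Nx_0,\dots,E_Nx_k)\le\Psi(M)$.
\end{lemma}

\begin{proof}
Let $|x_j|\le C$ for all $j$, and let $(u_1,u_2)\colon I\to I^2$ be a measure-preserving map. By \eqref{eq:law}, replacing every $x_j$ by $x_j\circ u_1$ does not change $\Phi(x)$. For $1\le i\le n$, let $s_i$ be the fractional part of $u_2+i/n$, which is uniform and independent of $u_1$. For $v=(j+t)/k$ with $0\le j<k$ and $t\in[0,1]$, set
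\[
\xi^i_v\triangleq(x_j\circ u_1)\one_{\{s_i\ge t\}}+(x_{j+1}\circ u_1)\one_{\{s_i<t\}}.
\]
Then $\xi^i\in\Ccal$, and $\Law(\xi_v^i)=(1-t)\Law(x_j)+t\Law(x_{j+1})\in M$. Hence $\rho(\xi^i(V,U))\le\Psi(M)$ by \eqref{eq:law} and Lemma \ref{lem:mono}. Since $|\frac1n\sum_i\one_{\{s_i<t\}}-t|\le1/n$, the average of the $\xi^i_v$ is uniformly within $2C/n$ of $\sum_jh_j(v)\,x_j\circ u_1$. Thus $\Phi(x)\le\Psi(M)+2C/n$, and the first claim follows.

For the second claim, let $\tau_i$ rotate each cell cyclically by the fraction $i/n$ of its length. The functions $x_j\circ\tau_i$ have their laws in $M$. Since $x_j$ is monotone on each cell, the Riemann sums $\frac1n\sum_ix_j\circ\tau_i$ are uniformly within $2C/n$ of $E_Nx_j$. We conclude by the first claim and the convexity of $\Phi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:refined}]
The definition of $\alpha$ gives the inequality $\ge$ in \eqref{eq:convex}. By Corollary \ref{cor:cont}, the expression in braces is upper semicontinuous on the compact set $\Pcal(\Tcal)$, so its supremum is attained. It therefore suffices to find, for each $M\in\Kcal$ and $\eps>0$, an elementary $\mu$ such that
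\begin{equation}\label{eq:goal}
\Psi(M)\le\int\chi_r(M)\dd\mu(r)-\alpha(\mu)+2\eps.
\end{equation}
After a translation, $M$ consists of laws on $[0,b]$, with $b=b(M)$.

\paragraph*{Step 1 -- A finite-dimensional majorant.}
Take $\delta$ from Lemma \ref{lem:top} and an integer $N\ge\max\{2,1/\delta\}$. Let $\gamma\colon I\to M$ be a continuous surjection and $\xi_v\triangleq F^{-1}_{\gamma(v)}$. Choose $k$ so that $\|\xi_v-\xi_{v'}\|_{L^1}\le\eps/N$ whenever $|v-v'|\le1/k$. For $0\le j\le k$, define
\[
z_j(t)\triangleq\begin{cases}\xi_{j/k}(t+1/N)&\text{if }t<1-1/N,\\ b&\text{otherwise,}\end{cases}\qquad\qquad x_j^0\triangleq E_Nz_j+\eps.
\]
We claim that $\xi_v\le x_j^0$ whenever $h_j(v)>0$. This is clear on the last cell. If $t$ lies in another cell and $J$ is the cell that follows, the monotonicity of $\xi_v$ gives
\[
\xi_v(t)\le N\int_J\xi_v\dd\lambda\le N\int_J\xi_{j/k}\dd\lambda+\eps=x_j^0(t).
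\]
Hence $\xi_v\le\sum_jh_j(v)x_j^0$ for all $v$, and
\begin{equation}\label{eq:step1}
\Psi(M)=\rho(\xi(V,U))\le\Phi(x^0).
\end{equation}
Moreover $0\le z_j\le b$ and $\lambda(z_j>s)\le\lambda(\xi_{j/k}>s)+1/N$. By \eqref{eq:distortion} and Lemma \ref{lem:top},
\begin{equation}\label{eq:step1bis}
\chi_r(\Law(z_j))\le\chi_r(M)+\eps\qquad\text{for all }r\in\Tcal.
\end{equation}

\paragraph*{Step 2 -- Construction of the mixing measure.}
Let $S$ be the finite-dimensional space of tuples $(x_0,\dots,x_k)$ of functions that are constant on cells, with scalar product $\langle y,x\rangle\triangleq\sum_j\int y_jx_j\dd\lambda$. Let $y\in S$ be a subgradient of $\Phi|_S$ at $x^0$, so that
\begin{equation}\label{eq:subgrad}
\langle y,x\rangle\le\Phi(x)+a\quad\text{for all }x\in S,\qquad\text{where }a\triangleq\langle y,x^0\rangle-\Phi(x^0).
\end{equation}
Monotonicity gives $y_j\ge0$, and translation invariance shows that the numbers $w_j\triangleq\int y_j\dd\lambda$ add up to one. For $w_j>0$ let $r_j\triangleq\Law(y_j/w_j)$, and for $w_j=0$ let $r_j\triangleq\delta_1$. The measure $\mu\triangleq\sum_jw_j\delta_{r_j}$ is elementary.

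\paragraph*{Step 3 -- Bound on the penalty.}
Let $M'\in\Kcal$ and $m_0,\dots,m_k\in M'$ be arbitrary. Permute the cells of $F^{-1}_{m_j}$ so that they are ordered like the values of $y_j$. This produces a function $x_j$ with law $m_j$, monotone on each cell, such that
\[
\int y_j\,E_Nx_j\dd\lambda=\int y_jx_j\dd\lambda=w_j\chi_{r_j}(m_j).
\]
By \eqref{eq:subgrad} and Lemma \ref{lem:avg}, we obtain $\sum_jw_j\chi_{r_j}(m_j)\le\Psi(M')+a$. The laws $m_j$ may be chosen independently of one another, whence $\int\chi_r(M')\dd\mu(r)\le\Psi(M')+a$. This proves that $\alpha(\mu)\le a$.

\paragraph*{Step 4 -- Conclusion.}
Since $y_j$ is constant on cells, the transport interpretation of $\chi_{r_j}$ and \eqref{eq:step1bis} give
\[
\int y_jx_j^0\dd\lambda=\int y_jz_j\dd\lambda+\eps w_j\le w_j\big(\chi_{r_j}(M)+2\eps\big).
\]
Summing over $j$, and using \eqref{eq:step1} together with $\Phi(x^0)=\langle y,x^0\rangle-a\le\langle y,x^0\rangle-\alpha(\mu)$, we get \eqref{eq:goal}.
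\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Sufficiency is Proposition \ref{prop:direct}. Let $\rho$ be a licorm on $\Lbb^p$, and apply Proposition \ref{prop:refined} to its restriction to $\Lbb^\infty$. By homogeneity, $\alpha$ only takes the values $0$ and $+\infty$. Thus $\rho=\rho_\Rf$ on $\Lbb^\infty$, where $\Rf$ is the set of elementary $\mu$ with $\alpha(\mu)=0$. This settles the case $p=\infty$, in which \eqref{eq:bounded} is automatic.

Let $p<\infty$ and $\mu=\sum_jw_j\delta_{r_j}\in\Rf$. By the equality case in H\"older's inequality, there are finitely supported laws $m_j$ with $\Mcal_p(m_j)=1$ and $\chi_{r_j}(m_j)=\Mcal_q(r_j)$. Choose $X\in\Lbb^\infty$ such that $M_X=\conv\{m_j\}$. Then $\|X\|_p=1$, so that
\[
\int\Mcal_q(r)\dd\mu(r)\le\int\rho_r(X)\dd\mu(r)\le\rho(X)\le L_\rho.
\]
This proves \eqref{eq:bounded}. By Proposition \ref{prop:direct} and \eqref{eq:L}, both $\rho$ and $\rho_\Rf$ are continuous on $\Lbb^p$. They agree on the dense subspace $\Lbb^\infty$, hence everywhere.
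\end{proof}

\begin{remark}[Arbitrary sets of models]
Suppose that a rule $\Psi\colon\Kcal\to\R$ is required to define a coherent risk measure $X\mapsto\Psi(M_X)$ for \emph{every} set of models. Applying Theorem \ref{thm:main} on one rich space shows that $\Psi(M)=\sup_{\mu\in\Rf}\int\chi_r(M)\dd\mu(r)$. By Proposition \ref{prop:direct}, all such rules qualify.
\end{remark}

The next corollary locates all the ways of making a classical licorm robust. Its two bounds correspond to the worst-case and model aggregation approaches compared in \cite{MaoWangWu}.

\begin{corollary}[Extreme robust versions]\label{cor:sandwich}
Suppose that \textnormal{(R)} holds and let $\rho$ be a licorm on $\Lbb^\infty$. Let $\mathcal S$ be the set of finitely supported $\kappa\in\Pcal([0,1))$ such that $\int\cvar_\beta(m)\dd\kappa(\beta)\le\Psi(\{m\})$ for all compactly supported $m$. Then
\[
\sup_{\kappa\in\mathcal S}\,\sup_{P\in\Pf}\int\cvar_\beta(P_X)\dd\kappa(\beta)\;\le\;\rho(X)\;\le\;\sup_{\kappa\in\mathcal S}\int\sup_{P\in\Pf}\cvar_\beta(P_X)\dd\kappa(\beta).
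\]
Both bounds are licorms, and they agree with $\rho$ whenever $M_X$ is a singleton.
\end{corollary}

\begin{proof}
The lower bound follows from Lemma \ref{lem:mono}. If $r\in\Tcal_1$ has finite support, then $F_r^{-1}$ is a finite convex combination of functions $F^{-1}_{r_\beta}$, so $\chi_r=\int\cvar_\beta\dd\kappa_r(\beta)$ with $\kappa_r$ finitely supported. For $\mu=\sum_jw_j\delta_{r_j}\in\Rf$, the measure $\kappa=\sum_jw_j\kappa_{r_j}$ lies in $\mathcal S$, and $\int\rho_r\dd\mu(r)\le\int\rho_{r_\beta}\dd\kappa(\beta)$. This gives the upper bound. Both bounds have the form \eqref{eq:rep}, and they coincide when $M_X$ is a singleton.
\end{proof}

Worst-case quantiles, such as the $G$-VaR of \cite{PengYangYao}, are functions of the worst-case distribution function. No nontrivial coherent risk measure can be built from them.

\begin{corollary}[Risk measures based on the worst-case distribution function]\label{cor:capacity}
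Suppose that \textnormal{(R)} holds. If a coherent risk measure $\rho$ on $\Lbb^\infty$ depends on $X$ only through the function $s\mapsto\sup_{P\in\Pf}P(X>s)$, then $\rho(X)=b(M_X)$ for all $X$.
\end{corollary}

\begin{proof}
By lower semicontinuity, $\sup_PP(X>s)=\sup_{m\in M_X}\bar m(s)$, so $\rho$ is a licorm and $\rho=\rho_\Rf$. For $\eps\in(0,1)$, let $M\triangleq\{m\in\Pcal(I):\E[m]\le\eps\}$. Jensen's inequality in \eqref{eq:distortion} gives $\chi_r(M)=H_r(\eps)$, with equality at the Bernoulli law. Hence $\Psi(M)=h(\eps)\triangleq\sup_{\mu\in\Rf}\int H_r(\eps)\dd\mu(r)$.

For $s\in[0,1)$ we have $\sup_{m\in M}\bar m(s)=\min\{1,\eps/s\}$. Let $m^*\in\Pcal(I)$ have this survival function. Then $\chi_r(m^*)\ge\eps+(1-\eps)H_r(\eps)$ for all $r$. By assumption $h(\eps)=\Psi(\{m^*\})\ge\eps+(1-\eps)h(\eps)$, so that $h(\eps)=1$.

Finally, let $X\ge0$ and $0\le s<b(M_X)$. Some $m\in M_X$ satisfies $\bar m(s)\ge\eps$ for some $\eps\in(0,1)$. Then $\rho_r(X)\ge sH_r(\eps)$ for all $r$, and $\rho(X)\ge s$. The inequality $\rho(X)\le b(M_X)$ holds by monotonicity, and translation invariance removes the sign condition.
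\end{proof}

\section{Uniqueness and minimality of the representation}\label{sec:minimal}

Throughout this section, (R) is in force and risk measures are defined on $\Lbb^\infty$. We write $\rho_\mu\triangleq\int\rho_r\dd\mu(r)$. For a licorm $\rho$, Proposition \ref{prop:refined} reads
\begin{equation}\label{eq:max}
\rho(X)=\max\{\rho_\mu(X):\mu\in\Pcal(\Tcal),\ \rho_\mu\le\rho\}.
\end{equation}
With a single model, $\rho_\mu$ only depends on the average of the quantile functions $F_r^{-1}$. Under uncertainty, $\mu$ can be recovered by perturbing the uniform law along small segments. For $\phi\in L^\infty(I)$, set
\[
\langle r,\phi\rangle\triangleq\int_0^1F_r^{-1}\phi\dd\lambda,\qquad D_\mu(\phi)\triangleq\int\langle r,\phi\rangle_+\dd\mu(r).
\]

\begin{lemma}[Response to a small amount of uncertainty]\label{lem:deriv}
Let $\mu,\mu'\in\Pcal(\Tcal)$ satisfy $\rho_\mu\le\rho_{\mu'}$ and $\rho_\mu(U)=\rho_{\mu'}(U)$. Then $D_\mu\le D_{\mu'}$ on $L^\infty(I)$.
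\end{lemma}

\begin{proof}
Let $\phi\in C_c^\infty((0,1))$. For small $t\ge0$, the function $s\mapsto1-s+t\phi(s)$ is the survival function on $I$ of a law $m^t\in\Pcal(I)$. This law depends affinely on $t$, and $\{m^0\}=\{\lambda\}=M_U$. By \eqref{eq:distortion}, the function $t\mapsto\chi_r(m^t)$ is concave, and its right derivative at $0$ is $\langle r,\phi\rangle$. For the segment $M_\eps\triangleq\{m^t:0\le t\le\eps\}\in\Kcal$, it follows that
\[
0\le\frac{\chi_r(M_\eps)-\chi_r(\lambda)}{\eps}\le\langle r,\phi\rangle_+\le\|\phi\|_\infty,
\]
and that this quotient tends to $\langle r,\phi\rangle_+$ as $\eps\downarrow0$. Integrating against $\mu$ and $\mu'$, and using Proposition \ref{prop:rich}, we get $D_\mu(\phi)\le D_{\mu'}(\phi)$. Every $\phi\in L^\infty(I)$ is a bounded almost everywhere limit of such test functions, and dominated convergence concludes the proof.
\end{proof}

Following \cite{EGH}, we call a licorm \emph{strongly coherent} if, for all $X$ and $X'$,
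\[
\rho(X)+\rho(X')=\sup\{\rho(Z+Z'):Z\sim X,\ Z'\sim X'\}.
\]
For a single nonatomic model this is comonotonic additivity, so the next result is the counterpart of Kusuoka's theorem on comonotonic risk measures.

\begin{theorem}[Strongly coherent licorms]\label{thm:strong}
Under \textnormal{(R)}, a licorm $\rho$ on $\Lbb^\infty$ is strongly coherent if and only if $\rho=\rho_\mu$ for a probability measure $\mu$ concentrated on $\Tcal_1\cup\{\delta_0\}$. This measure is unique.
\end{theorem}

\begin{proof}
We treat existence and uniqueness in turn.

\paragraph*{Step 1 -- Existence.}
Given $X$ and $X'$, choose a continuous surjection $(\gamma,\gamma')\colon I\to M_X\times M_{X'}$, and let $\xi,\xi'\in\Ccal$ be the corresponding curves of quantile functions. Then $\xi(V,U)\sim X$ and $\xi'(V,U)\sim X'$. Denote their sum by $X\oplus X'$. Since \eqref{eq:chi} is additive in $F_m^{-1}$ and $(\gamma,\gamma')$ is onto, $\rho_r(X\oplus X')\ge\rho_r(X)+\rho_r(X')$. Equality holds by subadditivity, for every $r\in\Tcal$.

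Consequently $\rho_r(Z+Z')\le\rho_r(X\oplus X')$ whenever $Z\sim X$ and $Z'\sim X'$, and by \eqref{eq:max} the same is true of $\rho$. Strong coherence thus amounts to the identity $\rho(X\oplus X')=\rho(X)+\rho(X')$, which every $\rho_\mu$ satisfies.

Conversely, assume this identity. A maximizer in \eqref{eq:max} at $X_1\oplus\dots\oplus X_n$ is then a maximizer at each $X_i$. The sets of maximizers are compact by Corollary \ref{cor:cont}, so they all have a common point $\mu$, and $\rho=\rho_\mu$.

It remains to remove the targets with $c\triangleq\E[r]\in(0,1)$. Let $\tilde r\in\Tcal_1$ have quantile function $F_r^{-1}/c$, so that $\chi_r=c\chi_{\tilde r}+(1-c)b$. For $m,m_0\in M$, the law $m'=(1-\eta)m+\eta m_0\in M$ satisfies $b(m')\ge b(m_0)$, and $\liminf_{\eta\downarrow0}\chi_{\tilde r}(m')\ge\chi_{\tilde r}(m)$ by concavity. Hence $\rho_r=c\rho_{\tilde r}+(1-c)\rho_{\delta_0}$, where $\delta_0$ is seen as a target. We may therefore split the mass of $\mu$ at $r$ between $\tilde r$ and $\delta_0$.

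\paragraph*{Step 2 -- Uniqueness.}
Let $\mu,\mu'$ be concentrated on $\Tcal_1\cup\{\delta_0\}$, with $\rho_\mu=\rho_{\mu'}$. By Lemma \ref{lem:deriv}, $D_\mu=D_{\mu'}$. For $\phi\in L^\infty(I)$ and $c\in\R$, we have
\[
D_\mu(\phi-c)=\int_{\Tcal_1}\big(\langle r,\phi\rangle-c\big)_+\dd\mu(r).
\]
As $c$ varies, these numbers determine the image of $\mu|_{\Tcal_1}$ under $\langle\cdot,\phi\rangle$. By the Cram\'er--Wold theorem, $\mu|_{\Tcal_1}$ and $\mu'|_{\Tcal_1}$ have the same images under all finite tuples of such maps. The maps $\langle\cdot,\one_{[0,t]}\rangle$, for rational $t<1$, are continuous and separate the points of $\Tcal$, so they generate its Borel $\sigma$-algebra. Hence $\mu=\mu'$ on $\Tcal_1$, and the remaining mass sits at $\delta_0$.
\end{proof}

We endow the set of licorms on $\Lbb^\infty$ with the topology of pointwise convergence, for which it is compact and convex. We say that a family $\Gf$ of licorms \emph{generates} $\rho$ if $\rho$ is the supremum of a subfamily of $\overline{\conv}\,\Gf$. This allows for arbitrary mixtures of elements of $\Gf$.

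\begin{theorem}[The transport functionals are irreducible]\label{thm:minimal}
Suppose that \textnormal{(R)} holds. For $r\in\Tcal_1$, a family $\Gf$ of licorms on $\Lbb^\infty$ generates $\rho_r$ if and only if $\rho_r\in\overline{\Gf}$. Consequently:
\begin{enumerate}
\item[\textnormal{(i)}] $\Gf$ generates all licorms if and only if $\overline{\Gf}$ contains $\rho_r$ for every $r\in\Tcal_1$;
\item[\textnormal{(ii)}] the worst-case conditional values at risk generate $\rho_r$ only if $r=r_\beta$ for some $\beta\in[0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $r\in\Tcal_1$. We first prove a rigidity property of $\rho_r$.

\paragraph*{Step 1 -- Rigidity.}
Let $\mu\in\Pcal(\Tcal)$ satisfy $\rho_\mu\le\rho_r$, with equality at $U$. We show that $\mu=\delta_r$. Lemma \ref{lem:deriv} gives $D_\mu(\phi)\le\langle r,\phi\rangle_+$. The right-hand side vanishes for $\phi=\pm(\one_{[0,t]}-\langle r,\one_{[0,t]}\rangle)$. Using all rational $t$, we deduce that $F_{r'}^{-1}=\E[r']\,F_r^{-1}$ for $\mu$-almost every $r'$. For such $r'$,
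\[
\chi_{r'}(\lambda)=\chi_r(\lambda)+(1-\E[r'])(1-\chi_r(\lambda)).
\]
Since $\chi_r(\lambda)<1$, equality at $U$ forces $\E[r']=1$ almost everywhere. Hence $\mu=\delta_r$.

Now let $\rho^1,\rho^2$ be licorms such that $\frac12(\rho^1+\rho^2)\le\rho_r$, with equality at $U$. Let $\mu^1,\mu^2$ be maximizers in \eqref{eq:max} at $U$. What precedes gives $\frac12(\mu^1+\mu^2)=\delta_r$. Thus $\rho^1\ge\rho_r$ and $\rho^2\ge\rho_r$, and therefore $\rho^1=\rho^2=\rho_r$. In particular, $\rho_r$ is an extreme point of the set of licorms, and no other licorm below $\rho_r$ agrees with it at $U$.

\paragraph*{Step 2 -- Conclusion.}
Suppose that $\Gf$ generates $\rho_r$. On the compact set $\{\rho\in\overline{\conv}\,\Gf:\rho\le\rho_r\}$, the map $\rho\mapsto\rho(U)$ attains its supremum, which is $\rho_r(U)$. By Step 1, $\rho_r$ belongs to $\overline{\conv}\,\Gf$ and is an extreme point of it. Milman's converse to the Krein--Milman theorem \cite[Section 1]{Phelps} gives $\rho_r\in\overline{\Gf}$. The other implication is obvious.

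Item (i) now follows from Theorem \ref{thm:main}. For (ii), the targets $r_\beta$ together with $\delta_0$ form a compact subset of $\Tcal$. The corresponding licorms form a closed set by Corollary \ref{cor:cont}, and we conclude by the uniqueness in Theorem \ref{thm:strong}.
\end{proof}

\section{Duality formulas}\label{sec:duality}

For a single model, \cite[Theorem 5.1]{BBP} expresses the licorm $\chi_R\triangleq\sup_{r\in R}\chi_r$ as an infimum of expectations when $R$ is convex and closed. Such formulas turn a risk-averse program into a joint minimization problem. We now determine which coherent risk measures have one under uncertainty. For $g\colon\R_+\to\R\cup\{+\infty\}$, we write $g^*(x)\triangleq\sup_{y\ge0}\{xy-g(y)\}$ and $\sigma_R(g)\triangleq\sup_{r\in R}\int g\dd r$.

\begin{theorem}[Minimization formulas and convex target sets]\label{thm:duality}
Suppose that \textnormal{(R)} holds, let $p<\infty$, and let $\rho$ be a coherent risk measure on $\Lbb^p$. The following are equivalent.
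\begin{enumerate}
\item[\textnormal{(a)}] There is a family $\Fcal\subset\Ccal_p^0$ such that $\rho(X)=\inf_{f\in\Fcal}\hE[f(X)]$ for all $X\in\Lbb^p$.
\item[\textnormal{(b)}] There is a nonempty convex set $R\subset\Tcal_1$, on which $\Mcal_q$ is bounded, such that $\rho(X)=\sup_{P\in\Pf}\chi_R(P_X)$ for all $X\in\Lbb^p$.
\end{enumerate}
In this case,
\begin{equation}\label{eq:dual}
\rho(X)=\inf_g\big\{\hE[g^*(X)]+\sigma_R(g)\big\},
\end{equation}
where $g$ ranges over the lower semicontinuous convex functions with $\sigma_R(g)<\infty$.
\end{theorem}

No convexity is assumed of $\Fcal$ or of its elements. The exchange of the infimum with the worst case, which is implicit in (b), is forced by the coherence of $\rho$.

\begin{proof}
We begin with the implication from (b) to (a).

\paragraph*{Step 1 -- From convex target sets to minimization formulas.}
Since mixtures of transport plans are transport plans and $R$ is convex, $\chi_R$ is concave on $\Pcal_p(\R)$. It is $W_p$-continuous by \eqref{eq:holder}. Let $\Fcal$ be the set of $f\in\Ccal^0_p$ such that $\int f\dd m\ge\chi_R(m)$ for all $m\in\Pcal_p(\R)$. Clearly $\rho(X)\le\hE[f(X)]$ for $f\in\Fcal$.

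Let $c>\rho(X)$. Endow the signed measures with finite $p$-th moment with the weak topology induced by $\Ccal^0_p$. The set $\Pcal_p(\R)$ is closed in this space and inherits the topology of $W_p$. The hypograph of $\chi_R$ is thus closed and convex, and it is disjoint from the compact convex set $M_X\times\{c\}$. A strictly separating hyperplane cannot be vertical, because $M_X\subset\Pcal_p(\R)$. It therefore provides $f\in\Fcal$ with $\hE[f(X)]<c$, which proves (a).

To obtain \eqref{eq:dual}, note that the inequality $\le$ follows from $xy\le g^*(x)+g(y)$. Given $f\in\Fcal$, set $g(y)\triangleq\sup_x\{xy-f(x)\}$, so that $g^*\le f$. For a dense sequence $(x_i)$, this function is the increasing limit of $g_n(y)\triangleq\max_{i\le n}\{x_iy-f(x_i)\}$. Let $m$ be the image of $r\in R$ under a measurable choice of the maximizing $x_i$. Then $\int g_n\dd r\le\chi_r(m)-\int f\dd m\le0$. Hence $\sigma_R(g)\le0$, and the inequality $\ge$ in \eqref{eq:dual} follows.

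\paragraph*{Step 2 -- Construction of the target set.}
Assume (a), so that $\rho$ is a licorm and $\rho=\rho_\Rf$. For compactly supported $m$, let $\chi(m)\triangleq\Psi(\{m\})=\inf_{f\in\Fcal}\int f\dd m$, which is concave in $m$. Let $R$ be the set of $r\in\Tcal_1$ with $\chi_r\le\chi$. For an elementary $\mu$, we have $\sum_jw_j\chi_{r_j}=\chi_r$ with $F_r^{-1}=\sum_jw_jF_{r_j}^{-1}$. Hence $\chi=\chi_R$ on compactly supported laws. By $L^p$--$L^q$ duality, $\Mcal_q\le L_\rho$ on $R$. As $q>1$, the set $R$ is $W_1$-compact, and the supremum defining $\chi_R(m)$ is attained for compactly supported $m$.

Let $r=\theta r_1+(1-\theta)r_2$ with $r_1,r_2\in R$ and $\theta\in(0,1)$. Disintegrating an optimal plan between $m$ and $r$ along its second marginal, we write it as $\theta\pi_1+(1-\theta)\pi_2$ with $\pi_i\in\Pi(m_i,r_i)$ and $m=\theta m_1+(1-\theta)m_2$. Then $\chi_r(m)\le\theta\chi(m_1)+(1-\theta)\chi(m_2)\le\chi(m)$. Thus $R$ is convex.

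\paragraph*{Step 3 -- Exchanging the infimum and the worst case.}
Since both sides of (b) are continuous on $\Lbb^p$, it remains to show that $\Psi(M)=\max_{m\in M}\chi(m)$ for $M\in\Kcal$. The inequality $\ge$ is Lemma \ref{lem:mono}. By \eqref{eq:holder} and \eqref{eq:bounded}, both sides are Lipschitz for the Hausdorff distance associated with $W_p$. After a translation, and by compactness of $M$ and convexity of $W_p^p$, we may therefore assume that $M=\conv\{m_1,\dots,m_k\}$, where the $m_j$ have densities bounded above and below on a common support $[0,b]$.

Let $m_*$ maximize $\chi$ over $M$, and choose $r\in R$ with $\chi_r(m_*)=\chi(m_*)$. Fix $j$ and set $m^t\triangleq m_*+t(m_j-m_*)$, which is a probability measure for $t$ in a two-sided neighbourhood of $0$. We claim that $t\mapsto\chi_r(m^t)$ is differentiable at $0$. Indeed, $\bar m_*$ is strictly decreasing on $[0,b]$, so $H_r$ is differentiable at $\bar m_*(s)$ for almost every $s\in[0,b]$. Moreover $|\bar m_j-\bar m_*|\le C\bar m_*$ for some $C$, and $H_r$ is $(2/u)$-Lipschitz on $[u/2,1]$. Dominated convergence thus applies in \eqref{eq:distortion}. The derivative $d_j$ is nonpositive, because $\chi_r(m^t)\le\chi(m^t)\le\chi_r(m_*)$ for $t\in[0,1]$.

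Take $f_n\in\Fcal$ with $\int f_n\dd m_*\to\chi(m_*)$. For small $t>0$ we have $\int f_n\dd m^{-t}\ge\chi_r(m^{-t})$, and therefore
\[
\limsup_{n\to\infty}\int f_n\dd(m_j-m_*)\le\frac{\chi_r(m_*)-\chi_r(m^{-t})}{t}\;\xrightarrow[t\downarrow0]{}\;d_j\le0.
\]
This holds for each $j$, whence $\Psi(M)\le\limsup_n\max_j\int f_n\dd m_j\le\chi(m_*)$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Volatility uncertainty}

Let $T>0$ and $0<\underline\sigma<\overline\sigma$. Let $\Omega$ be the space of continuous real paths on $[0,T]$ starting at $0$, with canonical process $B$, and let $\Hcal=C_b(\Omega)$. Let $\Pf$ be the convex set of laws under which $B$ is a martingale with $\underline\sigma^2\dd t\le\mathrm d\langle B\rangle_t\le\overline\sigma^2\dd t$. For $p<\infty$, the space $\Lbb^p$ is then Peng's space $L^p_G$, and $\hE$ is the $G$-expectation \cite{DHP,DNS}. Recall that $B_t$ and $\langle B\rangle_t$ belong to $\Lbb^2$.

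\begin{proposition}[The $G$-expectation space is rich]\label{prop:G}
This space satisfies \textnormal{(R)}. In particular, Theorem \ref{thm:main} describes all licorms on $L^p_G$ for $1\le p<\infty$, and on the bounded elements of $L^1_G$.
\end{proposition}

\begin{proof}
Set $c\triangleq\underline\sigma^2T/2$ and
\[
V\triangleq\frac{\langle B\rangle_{T/2}-c}{(\overline\sigma^2-\underline\sigma^2)T/2},\qquad A_t\triangleq\langle B\rangle_t-\langle B\rangle_{T/2}\quad\text{for }t\ge T/2.
\]
Under $P\in\Pf$, consider the martingale $Z_t\triangleq\int_{T/2}^t\one_{\{A_s<c\}}\dd B_s$. Since $A_T\ge c$, we have $\langle Z\rangle_T=c$. The bounded martingales $\exp(i\theta Z_t+\theta^2\langle Z\rangle_t/2)$ show that $Z_T$ is centred Gaussian with variance $c$, and independent of the path up to time $T/2$.

We check that a single element of $\Lbb^2$ represents $Z_T$ under all models. Let $(t_l)$ divide $[T/2,T]$ into $n$ equal steps, and set
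\[
Z^n\triangleq\sum_l\min\{1,n(c-A_{t_l})_+\}\,(B_{t_{l+1}}-B_{t_l})\in\Lbb^2.
\]
The integrands of $Z^n$ and $Z_T$ take values in $I$, and differ only when $c-1/n\le A_s\le c+\overline\sigma^2T/(2n)$. By It\^o's isometry, $\E_P|Z^n-Z_T|^2\le(1+\overline\sigma^2T/2)/n$ for all $P$. So $(Z^n)$ converges in $\Lbb^2$, and its limit equals $Z_T$ under every $P$.

Let $U$ be the image of this limit by the distribution function of $\mathcal N(0,c)$. Under every $P$, it is uniform and independent of $V$. This gives the inequality $\le$ in (R). Equality follows by considering constant volatilities, under which $V$ takes any prescribed value in $I$.
\end{proof}

\subsection{Mutually singular models}

In this subsection, $\Hcal$ consists of all bounded measurable functions. A first rich space arises from parameter uncertainty. Let $(Z_n)$ be i.i.d.\ with law $\mathcal N(\theta,1)$ under $P_\theta$, and let $\Pf=\conv\{P_\theta:\theta\in I\}$. Then (R) holds, with $V$ the limit of the sample means and $U$ the image of $Z_1-V$ by the standard normal distribution function.

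The next result shows that finitely many models are not enough.

\begin{proposition}[Finitely or countably many models]\label{prop:singular}
Let $(P_j)$ be a finite or countable family of mutually singular nonatomic probability measures, and let $\Pf$ be its convex hull. Every licorm on $\Lbb^\infty$ has the form \eqref{eq:rep} if and only if the family is infinite or a singleton.
\end{proposition}

\begin{proof}
For a single model, this is Kusuoka's theorem, together with the automatic Fatou property \cite{JST,Svindland}. In general, choose disjoint sets $\Omega_j$ with $P_j(\Omega_j)=1$, and a variable $U$ that is uniform under every $P_j$. If the family is infinite, let $V$ equal $v_j$ on $\Omega_j$, where $(v_j)$ is dense in $I$. Then (R) holds and Theorem \ref{thm:main} applies.

Suppose now that there are $k\ge2$ models. Let $r$ be the uniform law on $[0,2]$, and define the coherent risk measure
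\[
\rho(X)\triangleq\max_{1\le j\le k}\ \sup\big\{\chi_r(P_X):P\in\conv\{P_i:i\ne j\}\big\}.
\]
The set $M_X$ is the convex hull of the $k$ laws $(P_i)_X$. If it has dimension $k-1$, it is a simplex, and $\rho(X)$ is the maximum of $\chi_r$ over its relative boundary. Otherwise, Carath\'eodory's theorem gives $\rho(X)=\chi_r(M_X)$. Thus $\rho$ is a licorm.

Choose affinely independent $\phi_1,\dots,\phi_k\in C_c^\infty((0,1))$ such that $\sum_j\phi_j=0$, $\int s\phi_j(s)\dd s=0$ and $|\phi_j'|\le1$. Let $X$ take values in $I$ and have survival function $1-s+\phi_j(s)$ under $P_j$. Since $H_r(u)=1-(1-u)^2$, the mixture $m$ of these laws with weights $(\theta_j)$ satisfies
\[
\chi_r(m)=\chi_r(\lambda)-\Big\|\sum_j\theta_j\phi_j\Big\|_{L^2}^2.
\]
The last term vanishes only for equal weights, in which case $m=\lambda$. Hence $\rho(X)<\chi_r(\lambda)=\rho(U)$, although $M_U\subset M_X$. This is impossible for a functional of the form \eqref{eq:rep}.
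\end{proof}

\section{Conclusion}

On rich sublinear expectation spaces, the transport description of licorms survives once mixtures over targets are allowed, whereas the description by conditional values at risk does not. The worst-case spectral risk measures are the indispensable building blocks, and convex target sets single out the licorms that have a minimization formula. We have not described the licorms that are specific to a given non-rich set of models. Proposition \ref{prop:singular} shows that new ones can appear there. It would be interesting to settle this question for drift uncertainty on a finite horizon, and for the degenerate case $\underline\sigma=0$.

{\footnotesize
\begin{thebibliography}{99}
\bibitem{BPS} M.~Beiglb\"ock, S.~M.~Pesenti, and M.~Sylvestre. Adapted law invariance and time-consistent dynamic risk measures. arXiv:2607.04392, 2026.
\bibitem{BionNadal} J.~Bion-Nadal and M.~Kervarec. Risk measuring under model uncertainty. \emph{Ann. Appl. Probab.}, 22:213--238, 2012.
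\bibitem{BBP} R.~Bonalli, B.~Bonnet-Weill, and L.~Pfeiffer. A characterization of law-invariant and coherent risk measures through optimal transport. arXiv preprint, December 2025.
\bibitem{DLR} E.~Dekel, B.~L.~Lipman, and A.~Rustichini. Representing preferences with a unique subjective state space. \emph{Econometrica}, 69:891--934, 2001.
\bibitem{DHP} L.~Denis, M.~Hu, and S.~Peng. Function spaces and capacity related to a sublinear expectation: application to $G$-Brownian motion paths. \emph{Potential Anal.}, 34:139--161, 2011.
\bibitem{DNS} Y.~Dolinsky, M.~Nutz, and H.~M.~Soner. Weak approximation of $G$-expectations. \emph{Stochastic Process. Appl.}, 122:664--675, 2012.
\bibitem{EGH} I.~Ekeland, A.~Galichon, and M.~Henry. Comonotonic measures of multivariate risks. \emph{Math. Finance}, 22:109--132, 2012.
\bibitem{ErginSarver} H.~Ergin and T.~Sarver. A unique costly contemplation representation. \emph{Econometrica}, 78:1285--1339, 2010.
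\bibitem{Fadina} T.~Fadina, Y.~Liu, and R.~Wang. A framework for measures of risk under uncertainty. \emph{Finance Stoch.}, 28:363--390, 2024.
\bibitem{Gao} J.~Gao, J.~Y.-M.~Li, Z.~Wang, and Y.~Zhang. Distributions or quantiles? A convex variational theory of worst-case risk. arXiv:2610.29652, 2026.
\bibitem{JST} E.~Jouini, W.~Schachermayer, and N.~Touzi. Law invariant risk measures have the Fatou property. \emph{Adv. Math. Econ.}, 9:49--71, 2006.
\bibitem{KoshevoyMosler} G.~Koshevoy and K.~Mosler. Lift zonoids, random convex hulls and the variability of random vectors. \emph{Bernoulli}, 4:377--399, 1998.
\bibitem{Kusuoka} S.~Kusuoka. On law invariant coherent risk measures. \emph{Adv. Math. Econ.}, 3:83--95, 2001.
\bibitem{MaoWangWu} T.~Mao, R.~Wang, and Q.~Wu. Model aggregation for risk evaluation and robust optimization. arXiv:2201.06370, 2022.
\bibitem{Peng} S.~Peng. \emph{Nonlinear Expectations and Stochastic Calculus under Uncertainty}. Springer, 2019.
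\bibitem{PengYangYao} S.~Peng, S.~Yang, and J.~Yao. Improving value-at-risk prediction under model uncertainty. \emph{J. Financ. Econom.}, 21:228--259, 2023.
\bibitem{Phelps} R.~R.~Phelps. \emph{Lectures on Choquet's Theorem}. Springer, second edition, 2001.
\bibitem{Shen} Y.~Shen, Z.~Van Oosten, and R.~Wang. Partial law invariance and risk measures. arXiv:2401.17265, 2024.
\bibitem{Svindland} G.~Svindland. Continuity properties of law-invariant (quasi-)convex risk functions on $L^\infty$. \emph{Math. Financ. Econ.}, 3:39--43, 2010.
\bibitem{WangZiegel} R.~Wang and J.~F.~Ziegel. Scenario-based risk evaluation. \emph{Finance Stoch.}, 25:725--756, 2021.
\bibitem{ZhuFukushima} S.~Zhu and M.~Fukushima. Worst-case conditional value-at-risk with application to robust portfolio management. \emph{Oper. Res.}, 57:1155--1168, 2009.
\end{thebibliography}}

\end{document}
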